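# The Effective Sample Size of Noisy Labels in Conformal Prediction with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-Aware Conformal Prediction (NACP) estimates the coverage of a threshold from noisy labels by inverting the noise matrix $P$. For uniform noise its error is known to be independent of the number of classes. We ask how many noisy labels are worth one clean label when $P$ is arbitrary, and show that the answer is governed by one explicit number $\rho(P)$. For every invertible $P$, the NACP estimate satisfies a Dvoretzky–Kiefer–Wolfowitz inequality with effective sample size $n/\rho(P)$. The inequality has the sharp leading constant and no further dependence on the number of classes, not even a logarithmic one. A matching lower bound holds for every calibration rule and every individual matrix. The proof combines Grothendieck's inequality with a new variation bound for the inverse of a stochastic matrix.

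## 1 Introduction

Conformal Prediction (CP) turns a classifier into a procedure that outputs a set of candidate classes containing the true class with a prescribed probability (Vovk et al., 2005). The set is determined by a threshold, which is chosen on a calibration set. With clean labels, the accuracy of this step is well understood. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality shows that, with probability $1-\delta$, $n$ labels determine the coverage of all thresholds to within $\sqrt{\log(2/\delta)/(2n)}$ (Massart, 1990). The number of classes $k$ plays no role.

Calibration labels are often corrupted, either by annotation errors or deliberately for privacy. Ignoring the corruption can inflate the prediction sets (Einbinder et al., 2022). When the noise matrix $P$ is known, its effect can be inverted (Sesia et al., 2025; Clarkson et al., 2024). Penso, Goldberger and Fetaya (2025a) proved that under uniform noise their version of this inversion, NACP, has a correction term that does not depend on $k$. They also defined NACP for a general matrix, but remarked that none of the available correction terms is effective there. This leaves open whether the obstacle lies in the analysis, in the estimator, or in the noise itself.

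We settle this by computing the price of each noise matrix. Define

$$
\rho(P)=\max_{y}\ \max_{f\in\{\pm1\}^k}\ \sum_j P(y,j)\,\big((P^{-1}f)(j)\big)^2 . \tag{1}
$$

We show that the number of noisy labels needed to obtain coverage $\beta\pm\Delta$ with probability $1-\delta$, for every score and data distribution, is

$$
(1+o(1))\;\frac{\rho(P)-1+4\beta(1-\beta)}{2\Delta^2}\,\log\frac1\delta . \tag{2}
$$

The $o(1)$ term vanishes as $\delta\to0$ and $\Delta/\min(\beta,1-\beta)\to0$, uniformly over $k$, $P$ and $\beta$. The underlying bounds are non-asymptotic, so $k$ may be far larger than $n$ and $P$ may be nearly singular. NACP attains (2), whichever root of its estimating equation is selected. Earlier results are compared in Section 4.

## 2 Background

### 2.1 Conformal Prediction with Noisy Labels

Let $(x,y)$ be an input and its label $y\in[k]=\{1,\dots,k\}$. Let $S(x,y)$ be a fixed real-valued score, with any randomization included in $x$. A threshold $q$ defines the prediction set $C_q(x)=\{\ell: S(x,\ell)\le q\}$, whose coverage is $F^c(q)=p(y\in C_q(x))$.

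We observe $n$ i.i.d. copies of $(x,\tilde y)$, where $p(\tilde y=j\mid x,y)=P(y,j)$. The $k\times k$ matrix $P$ is known and invertible. Write $A=P^{-1}$, let $A_j$ be its $j$-th row, and let $\|A\|=\max_j\|A_j\|_1$. Each row of $A$ sums to one. The NACP estimate, denoted $\mathrm{Tr}(\hat M_qP^{-1})$ by Penso et al. (2025a), is

$$
\hat F^c(q)=\frac1n\sum_{i=1}^n Z_i(q),\qquad Z_i(q)=\sum_{\ell\in C_q(x_i)}A(\tilde y_i,\ell). \tag{3}
$$

It is unbiased because $PA=I$. It is a right-continuous step function that goes from 0 to 1, but it need not be monotone. For $\beta\in(0,1)$, we call $q$ a *$\beta$-crossing* if $\beta$ lies between $\hat F^c(q-)$ and $\hat F^c(q)$, endpoints included. Crossings always exist, and they include all solutions of $\hat F^c(q)=\beta$.

### 2.2 Standard Inequalities

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. Throughout, $\xi_1,\dots,\xi_n$ are independent uniform signs, independent of the data. We use four known results. For the second and third, see Boucheron et al. (2013).

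**Little Grothendieck inequality** (Nesterov, 1998; Pisier, 2012). If $M$ is positive semidefinite, there are weights $d(\ell)\ge0$ with sum $\frac\pi2\max_{f\in\{\pm1\}^k}f^\top Mf$ such that $f^\top Mf\le\sum_\ell d(\ell)f(\ell)^2$ for all $f\in\mathbb R^k$.

**Symmetrization.** For independent bounded random vectors and any seminorm, $\mathbb E\|\sum_i(X_i-\mathbb EX_i)\|\le2\,\mathbb E\|\sum_i\xi_iX_i\|$.

**Dudley's bound.** Let $T\subset\mathbb R^n$ be a finite set that contains 0 and has $\|t\|_2\le R$ for all $t\in T$. If $T$ can be covered by $N(\lambda)$ sets of Euclidean diameter at most $\lambda$, then $\mathbb E\max_{t\in T}|\langle\xi,t\rangle|\lesssim\int_0^{2R}\sqrt{\log N(\lambda)}\,d\lambda$.

**Bousquet's inequality** (Bousquet, 2002). Let $D=\sup_g|\frac1n\sum_ig(X_i)|$, where the $X_i$ are i.i.d. and $g$ ranges over a countable class with $\mathbb Eg=0$, $|g|\le b$ and $\mathbb Eg^2\le v$. With probability at least $1-e^{-L}$,

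$$
D\le \mathbb ED+\sqrt{2L(v+2b\,\mathbb ED)/n}+bL/(3n).
$$

## 3 CP Calibration with an Arbitrary Noise Matrix

### 3.1 The Price of a Noise Matrix

Write $\rho=\rho(P)$ and, for $t\in[0,1]$,

$$
\rho_t=\rho-1+4t(1-t).
$$

By convexity, the maximum in (1) is unchanged if $f$ ranges over $[-1,1]^k$. Without noise, $\rho=1$.

**Lemma 1.** *We have $1\le\|A\|\le\rho\le\|A\|^2$. For every $q$, $|Z_i(q)-F^c(q)|\le\rho$ and $\mathrm{Var}\,Z_i(q)\le\rho_{F^c(q)}/4$.*

**Proof.** The first inequality holds because the rows of $A$ sum to one, and the third because $|(Af)(j)|\le\|A\|$. For the second, fix $j$. Since $AP=I$,

$$
1=\sum_yA(j,y)P(y,j)\le\|A_j\|_1\max_yP(y,j).
$$

Taking $f$ to be the sign vector of $A_j$ in (1) gives $\rho\ge\max_yP(y,j)\|A_j\|_1^2\ge\|A_j\|_1$.

Next, $2Z_i(q)-1=(Af)(\tilde y_i)$, where $f$ equals 1 on $C_q(x_i)$ and $-1$ elsewhere. This variable has mean $2F^c(q)-1$, absolute value at most $\rho$, and second moment at most $\rho$. The remaining claims follow. ∎

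Lemma 1 controls a single threshold. The difficulty is to control all thresholds at once, since each path $Z_i$ has up to $k$ jumps of both signs.

Apply the little Grothendieck inequality to $A^\top\mathrm{diag}(P(y,\cdot))A$. For each class $y$ we obtain weights $d_y\ge0$ with sum $\kappa=\pi\rho/2$ such that

$$
\sum_jP(y,j)\,\big((Af)(j)\big)^2\le\sum_\ell d_y(\ell)f(\ell)^2\qquad\text{for all }f\in\mathbb R^k. \tag{4}
$$

Minimizing the sum of the weights in (4) is a semidefinite program. Hence $\rho$ can be computed efficiently to within a factor $\pi/2$.

A second-moment bound such as (4) generally controls maximal partial sums only up to a factor $\log k$, as in the Rademacher–Menshov theorem. The next lemma avoids this loss by applying (4) to the columns of $P$ itself.

For $a\in\mathbb R^m$ and an interval $I\subseteq[m]$, write $a(I)=\sum_{t\in I}a(t)$. Let $\mathcal I$ range over families of disjoint intervals, and define the 4-variation

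$$
V(a)=\max_{\mathcal I}\Big(\sum_{I\in\mathcal I}|a(I)|^4\Big)^{1/4}.
$$

**Lemma 2.** *For every ordering of the classes and every $y$,*

$$
\sum_jP(y,j)\,V(A_j)^4\lesssim\rho^3 .
$$

**Proof.** Take $f$ in (4) to be the $j$-th column of $P$. Then $Af$ is the $j$-th unit vector, so

$$
P(y,j)\le\sum_\ell d_y(\ell)\,P(\ell,j)^2. \tag{5}
$$

Since $d_y$ sums to $\kappa$, it suffices to prove that for each $\ell$,

$$
\sum_jP(\ell,j)^2\,V(A_j)^4\lesssim\kappa^2. \tag{6}
$$

Fix $\ell$ and put $d=d_\ell$. For every interval $B$, (4) gives

$$
\sum_jP(\ell,j)^2A_j(B)^4\le\Big(\sum_jP(\ell,j)A_j(B)^2\Big)^2\le d(B)^2. \tag{7}
$$

We now use a dyadic argument of Kolmogorov type. The only block of level 0 is $[k]$. In each block $B$, choose a pivot such that the parts of $B$ strictly to its left and strictly to its right each have weight at most $d(B)/2$. The nonempty parts are blocks of the next level. Let $\mathcal B_s$ consist of the level-$s$ blocks and their pivots, viewed as singletons. The level-$s$ blocks are disjoint and have weight at most $2^{-s}\kappa$. Therefore

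$$
\sum_{B\in\mathcal B_s}d(B)^2\le2^{1-s}\kappa^2. \tag{8}
$$

Decompose an interval $I$ from the top level down. Keep a block that is contained in $I$, and drop a block that is disjoint from $I$. Split any other block, keeping its pivot if the pivot is in $I$. A block that is split contains an endpoint of $I$, so at most two blocks are split at each level. Thus $I$ is a disjoint union of pieces, with at most six from each $\mathcal B_s$.

Disjoint intervals use different pieces. By the Minkowski and Hölder inequalities,

$$
V(a)\le\sum_{s\ge0}\Big(6^3\sum_{B\in\mathcal B_s}a(B)^4\Big)^{1/4}.
$$

Put $a=A_j$ and take the $L^4$ norm in $j$ with weights $P(\ell,j)^2$. By (7) and (8), this norm is at most $\sum_s(432\cdot2^{-s}\kappa^2)^{1/4}\lesssim\sqrt\kappa$. This proves (6). ∎

### 3.2 A DKW Inequality for Noisy Labels

We next show that second moments of increments, together with the 4-variation, control a sum of independent paths.

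**Lemma 3.** *Let $X_1,\dots,X_n$ be independent bounded random vectors in $\mathbb R^m$. Suppose that $\sum_i\sum_{I\in\mathcal I}\mathbb EX_i(I)^2\le a$ for every $\mathcal I$, and that $\sum_i\mathbb EV(X_i)^4\le b$. Then*

$$
\mathbb E\max_I\Big|\sum_i\big(X_i(I)-\mathbb EX_i(I)\big)\Big|\lesssim a^{1/2}+b^{1/4}.
$$

**Proof.** Let $z(I)=(X_1(I),\dots,X_n(I))$, allowing the empty interval. We begin with a deterministic covering fact. Suppose that, for some norm, $\sum_{I\in\mathcal I}\|z(I)\|^p\le\Gamma^p$ for every $\mathcal I$. Then the intervals can be divided into at most

$$
\big(1+(4\Gamma/\lambda)^p\big)^2 \tag{9}
$$

groups, with $\|z(I)-z(I')\|\le\lambda$ inside each group. To see this, scan the prefix sums of $z$, and start a new run whenever the distance from the start of the current run exceeds $\lambda/4$. There are at most $1+(4\Gamma/\lambda)^p$ runs, each of diameter at most $\lambda/2$. Every $z(I)$ is a difference of two prefix sums, and we group the intervals by the corresponding pair of runs.

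For a function $\varphi$ on intervals, let $\|\varphi\|_*=\max_{\mathcal I}(\sum_{I\in\mathcal I}|\varphi(I)|^4)^{1/4}$. Set

$$
R=\Big\|\sum_iX_i(\cdot)^2\Big\|_*=\max_{\mathcal I}\Big(\sum_{I\in\mathcal I}\|z(I)\|_2^8\Big)^{1/4}.
$$

Symmetrize, condition on the data, and apply Dudley's bound, using (9) with the Euclidean norm, $p=8$ and $\Gamma=\sqrt R$. This shows that the expectation in the lemma is $\lesssim\mathbb E\sqrt R$. It remains to prove that $\mathbb ER\lesssim a+\sqrt b$.

The function $I\mapsto\sum_i\mathbb EX_i(I)^2$ has $\|\cdot\|_*$-norm at most $a$. A second symmetrization gives

$$
\mathbb ER\le a+2\,\mathbb E\|G\|_*,\qquad G(I)=\sum_i\xi_iX_i(I)^2. \tag{10}
$$

Condition on the data and put $U=(\sum_iV(X_i)^4)^{1/4}$, which we may assume is positive. Then $\sum_{I\in\mathcal I}\|z(I)\|_4^4\le U^4$ for every $\mathcal I$. For $s\ge0$, let

$$
T_s=\{I:\|z(I)\|_4\le2^{-s}U\},\qquad G_s=\max_{I\in T_s}|G(I)|.
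$$

With squares taken coordinatewise, any $I,I'\in T_s$ satisfy

$$
\|z(I)^2\|_2\le4^{-s}U^2,\qquad\|z(I)^2-z(I')^2\|_2\le2^{1-s}U\,\|z(I)-z(I')\|_4 .
$$

Apply Dudley's bound to $\{z(I)^2:I\in T_s\}$, using (9) with the $\ell_4$ norm, $p=4$ and $\Gamma=U$. This yields

$$
\mathbb E_\xi G_s\lesssim4^{-s}U^2\int_0^2\sqrt{\log\big(1+(2^{s+3}/t)^4\big)}\,dt\lesssim4^{-s}U^2\sqrt{s+1}.
$$

Every interval lies in $T_0$, and $G$ vanishes on $\bigcap_sT_s$. A disjoint family has at most $2^{4(s+1)}$ members in $T_s\setminus T_{s+1}$. Hence $\|G\|_*\le\sum_s2^{s+1}G_s$, and so $\mathbb E_\xi\|G\|_*\lesssim U^2$. Since $\mathbb EU^2\le\sqrt b$, (10) completes the proof. ∎

We can now state the main inequality.

**Theorem 4.** *There is an absolute constant $K$ such that the following holds for every $k$, every invertible $P$, every score and data distribution, and every $n\ge1$. Let $\delta\in(0,1)$ and $H=\sqrt{\log(1/\delta)}+K$. With probability at least $1-\delta$,*

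$$
\sup_q|\hat F^c(q)-F^c(q)|\le H\sqrt{\frac{\rho}{2n}}+\frac{4\rho H^2}{3n}. \tag{11}
$$

*More generally, for each $r>0$, with probability at least $1-\delta$,*

$$
|\hat F^c(q)-F^c(q)|\le H\sqrt{\frac{r}{2n}}+\frac{4\rho H^2}{3n}\qquad\text{for all $q$ with }\rho_{F^c(q)}\le r. \tag{12}
$$

**Proof.** Taking $r=\rho$ in (12) gives (11). The thresholds in (12) form a union of at most two half-lines. Let $D$ be the supremum of the error over this set. By right-continuity, it is a supremum over a fixed countable subset. We first show that

$$
\mathbb ED\le K_0\big(\sqrt{r/n}+\rho/n\big) \tag{13}
$$

for an absolute constant $K_0\ge1$.

By monotone convergence it suffices to consider finitely many of these thresholds, $q_1<\dots<q_m$. We may also treat those with $F^c\le\frac12$ and those with $F^c>\frac12$ separately. Let $Z$ denote one of the paths $Z_i$.

- In the first case, put $X(t)=Z(q_t)-Z(q_{t-1})$ with $q_0=-\infty$, and $\nu=F^c(q_m)$.
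- In the second case, put $X(t)=Z(q_{t+1})-Z(q_t)$ with $q_{m+1}=\infty$, and $\nu=1-F^c(q_1)$.

In both cases $\mathbb EX([m])=\nu\le4\nu(1-\nu)$, so $\rho-1+\nu\le r$. Because $Z(-\infty)=0$ and $Z(\infty)=1$, each error has the form $\pm\frac1n\sum_i(X_i(I)-\mathbb EX_i(I))$. We claim that

$$
\sum_{I\in\mathcal I}\mathbb EX(I)^2\lesssim r,\qquad\mathbb EV(X)^4\lesssim\rho^2r. \tag{14}
$$

Condition on $(x,y)$ and order the classes by their scores. Each $X(I)$ is the sum of $A_{\tilde y}$ over an interval of classes, and disjoint $I$ give disjoint intervals.

If $\rho\ge2$, then $\rho\le2r$. The two bounds in (14) then follow from (4) and Lemma 2, respectively.

If $\rho<2$, we use Lemma 1 instead. The negative entries of a row of $A$ have total absolute value at most $(\rho-1)/2$. Hence $\|X\|_1\le X([m])+\rho-1$, which gives $\mathbb E\|X\|_1\le r$. Also $\|X\|_1\le\rho<2$. Since $\sum_{I\in\mathcal I}X(I)^2\le\|X\|_1^2$ and $V(X)\le\|X\|_1$, (14) follows again.

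Lemma 3 and the inequality $(nr\rho^2)^{1/4}\le\sqrt{nr}+\rho$ now give (13).

By Lemma 1, Bousquet's inequality applies with $v=r/4$ and $b=\rho$. Put $L=\log(1/\delta)$. With probability at least $1-\delta$,

$$
D\le\mathbb ED+\sqrt{\frac{rL}{2n}}+2\sqrt{\mathbb ED\cdot\frac{\rho L}{n}}+\frac{\rho L}{3n}\le\sqrt{\frac{rL}{2n}}+2\,\mathbb ED+\frac{4\rho L}{3n}.
$$

Substituting (13) proves (12) with $K=3K_0$. ∎

The right side of (11) depends on $n$, $k$ and $P$ only through $n/\rho$. Its leading term is that of the clean DKW bound for a sample of this size.

### 3.3 Coverage Guarantees

Fix a target coverage $\beta\in(0,1)$ and let $\omega=\min(\beta,1-\beta)$. To bound the coverage from both sides, we assume as usual that $F^c$ is continuous.

**Theorem 5.** *Suppose that $F^c$ is continuous, $\Delta>0$, and*

$$
n\ge\Big(1+\frac{4\Delta}{\omega}\Big)^2\,\frac{\rho_\beta}{2\Delta^2}\,\Big(\sqrt{\log(2/\delta)}+K\Big)^2 .
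$$

*With probability at least $1-\delta$, every $\beta$-crossing $\hat q$ satisfies $|F^c(\hat q)-\beta|\le\Delta$.*

**Proof.** Put $H=\sqrt{\log(2/\delta)}+K$, $r=\rho_\beta+8\Delta$ and $\gamma=\Delta/\omega$. For each integer $s\ge0$, apply (12) with $2^sr$ in place of $r$ and $2^{-s-1}\delta$ in place of $\delta$. Since $\log(2^{s+1}/\delta)\le2^s\log(2/\delta)$, the corresponding confidence factor is at most $2^{s/2}H$.

The map $t\mapsto\rho_t$ is 4-Lipschitz, so $|F^c(q)-\beta|\le2^{s+1}\Delta$ implies $\rho_{F^c(q)}\le2^sr$. By a union bound, with probability at least $1-\delta$, for all $s$ and all such $q$,

$$
|\hat F^c(q)-F^c(q)|\le2^s\Delta',\qquad\Delta'=H\sqrt{\frac r{2n}}+\frac{4\rho H^2}{3n}.
$$

We have $\rho_\beta\ge4\beta(1-\beta)\rho\ge2\omega\rho$, and hence $r\le(1+4\gamma)\rho_\beta$. The assumption on $n$ gives

$$
\Delta'\le\Delta\,\frac{1+2\gamma+\frac43\gamma}{1+4\gamma}<\Delta .
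$$

If $|F^c(q)-\beta|>\Delta$, choose $s$ with $2^s\Delta<|F^c(q)-\beta|\le2^{s+1}\Delta$. It follows that $\hat F^c(q)-\beta$ is nonzero and has the same sign as $F^c(q)-\beta$. By continuity of $F^c$, the same sign holds throughout a neighborhood of $q$. Thus $q$ is not a crossing. ∎

Taking $\beta=1-\alpha+\Delta$ gives coverage between $1-\alpha$ and $1-\alpha+2\Delta$. We have not optimized $K$, and it is not needed to run the method. If the largest crossing is selected, the lower coverage bound follows from the pointwise argument of Bates et al. (2021). This gives Algorithm 1.

> **Algorithm 1: NACP with a correction term for an arbitrary noise matrix**
>
> 1. Compute $\rho$, or an upper bound on it, and set $L=\log(1/\delta)$.
> 2. Set $\Delta_0=\sqrt{\rho_{1-\alpha}L/(2n)}+\rho L/(3n)$. If $\Delta_0\ge\alpha$, return all the classes.
> 3. Compute $\hat F^c$ from (3), and let $\hat q$ be its largest $(1-\alpha+\Delta_0)$-crossing.
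> 4. Return $C_{\hat q}(x)$.

Indeed, let $F^c(q^*)=1-\alpha$. By Lemma 1 and Bernstein's inequality, $\hat F^c(q^*)<1-\alpha+\Delta_0$ with probability at least $1-\delta$. On this event $\hat q\ge q^*$, so the coverage is at least $1-\alpha$. The pointwise argument does not limit how far $\hat q$ overshoots. That bound is supplied by Theorems 4 and 5.

### 3.4 A Matching Lower Bound

We now show that no rule improves on Theorem 5 at leading order, for any noise matrix.

**Theorem 6.** *Let $P$ be invertible, $0<\Delta<\omega/4$ and $\delta\le1/16$. Consider a possibly randomized rule $\hat q$ that knows $P$ and the score. Suppose that $|F^c(\hat q)-\beta|\le\Delta$ with probability at least $1-\delta$, for every score and data distribution with continuous $F^c$. Then*

$$
n\ge\Big(1-\frac{4\Delta}{\omega}\Big)\,\frac{\rho_\beta}{2\Delta^2}\,\Big(\sqrt{\log(1/\delta)}-\sqrt{\log2}\Big)^2 .
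$$

**Proof.** We construct two data distributions that require different thresholds and are hard to distinguish from noisy labels.

Let $(y_0,f)$ attain the maximum in (1). Replacing $f$ by $-f$ if necessary, assume that $f(y_0)=1$, and put $g=Af$. Draw $j$ from $P(y_0,\cdot)$. For every sign vector $f'$, the variable $(Af')(j)$ has mean $\pm1$ and hence variance at most $\rho-1$, with equality for $f'=f$. Define the row vector

$$
c(\ell)=\sum_jP(y_0,j)\,(g(j)-1)\,A(j,\ell).
$$

By the Cauchy–Schwarz inequality, $\langle c,f'\rangle=\mathrm{Cov}(g,Af')\le\rho-1$, with equality for $f'=f$. Together with $A\mathbf 1=\mathbf 1$ and $AP=I$, this gives

$$
\|c\|_1=\langle c,f\rangle=\rho-1,\qquad\sum_\ell c(\ell)=0,\qquad(cP)(j)=P(y_0,j)(g(j)-1). \tag{15}
$$

Let $x=(t,u)$, where $t\in\{\pm1\}$ and $u$ is uniform on $(0,1)$ and independent of $(t,y)$. Call a pair $(t,\ell)$ *low* if $tf(\ell)=1$, and *high* otherwise. Set $S(x,\ell)=u$ on low pairs and $S(x,\ell)=u+1$ on high pairs. Then $F^c$ is continuous, and $F^c(1)$ is the probability of a low pair.

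Put $w(1)=\beta$, $w(-1)=1-\beta$, $m=2\beta-1$, and

$$
h(t,\ell)=\frac{w(t)}{\rho_\beta}\Big(t\,c(\ell)+(t-m)\mathbf 1_{\{\ell=y_0\}}\Big).
$$

By (15), $h$ sums to zero, is nonnegative on low pairs, and is nonpositive on high pairs. Moreover, $\sum|h|=(\rho-1+1-m^2)/\rho_\beta=1$. Its positive and negative parts $h^+$ and $h^-$ therefore each have mass $\frac12$. For $\theta\in(\Delta,\omega/4)$, define two distributions of $(t,y)$:

$$
Q_\pm(t,\ell)=(w(t)-\theta)\mathbf 1_{\{\ell=y_0\}}+4\theta\,h^\pm(t,\ell).
$$

Under $Q_\pm$ we have $F^c(1)=\beta\pm\theta$. Hence the event $\{\hat q\ge1\}$ has probability at most $\delta$ under $Q_+$, and the event $\{\hat q\le1\}$ has probability at most $\delta$ under $Q_-$.

Let $\tilde Q_\pm$ be the corresponding laws of $(t,\tilde y)$, and let $\bar Q$ be their average. Put $Q_0(t,j)=w(t)P(y_0,j)$, $\psi(t,j)=t\,g(j)-m$ and $\gamma=\theta/\omega$. By (15) and the definition of $Q_\pm$,

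$$
\tilde Q_+-\tilde Q_-=4\theta\,Q_0\psi/\rho_\beta,\qquad\bar Q\ge(1-\gamma)Q_0 .
$$

We have $\mathbb E_{Q_0}\psi^2=\rho-m^2=\rho_\beta$. By Lemma 1,

$$
\frac{|\psi|}{\rho_\beta}\le\frac{\rho+|m|}{\rho-m^2}\le\frac1{1-|m|}=\frac1{2\omega}.
$$

We can therefore write $\tilde Q_\pm=(1\pm\phi)\bar Q$, where

$$
\mathbb E_{\bar Q}\phi=0,\qquad\mathbb E_{\bar Q}\phi^2\le\frac{4\theta^2}{(1-\gamma)\rho_\beta},\qquad|\phi|\le\phi_0=\frac{\gamma}{1-\gamma}<\frac13 .
$$

When the sample is drawn from $\bar Q$, one of the two events above has probability at least $\frac12$. Choose the corresponding sign. For $s\in(0,1]$, Hölder's inequality applied to the likelihood ratio gives

$$
2^{-(1+s)}\le\delta^s\,\big(\mathbb E_{\bar Q}(1\pm\phi)^{-s}\big)^n .
$$

By Taylor's theorem and the bound $(1-\gamma)(1-\phi_0)^3\ge1-4\gamma$,

$$
\log\mathbb E_{\bar Q}(1\pm\phi)^{-s}\le\frac{s(1+s)\,\mathbb E_{\bar Q}\phi^2}{2(1-\phi_0)^3}\le\frac{2s(1+s)\theta^2}{(1-4\gamma)\rho_\beta}.
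$$

With $L=\log(1/\delta)$, the last two displays yield

$$
n\ge(1-4\gamma)\,\frac{\rho_\beta}{2\theta^2}\Big(\frac L{1+s}-\frac{\log2}s\Big).
$$

Take $s=\sqrt{\log2}/(\sqrt L-\sqrt{\log2})$, which is at most 1 because $\delta\le1/16$. The last factor becomes $(\sqrt L-\sqrt{\log2})^2$. Letting $\theta\downarrow\Delta$ completes the proof. ∎

Theorems 5 and 6 prove (2). They also agree up to an absolute factor whenever $\Delta\le\omega/8$ and $\delta\le1/16$. The same proof applies to any estimator of $F^c(1)$. Taking $\beta=\frac12$ therefore shows that the leading constant in (11) cannot be improved.

Combining the two theorems with Lemma 1 identifies the noise models for which the number of classes is irrelevant.

**Corollary 7.** *Fix $\beta$, $0<\Delta<\omega/4$ and $\delta\le1/16$, and consider a family of invertible noise matrices of arbitrary sizes. A single sample size suffices for the guarantee in Theorem 6 throughout the family if and only if $\|P^{-1}\|$ is bounded on the family.*

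Singular matrices admit no such guarantee. If $cP=0$ and $c\ne0$, then $c$ sums to zero. Its normalized positive and negative parts are label distributions with disjoint supports and the same noisy law.

## 4 Related Work

The estimator (3) is not new. Unbiased correction of label noise appears in Natarajan et al. (2013). Van Rooyen and Williamson (2018) derive learning bounds from the norm of the inverse matrix, and lower bounds from a different, contraction-type coefficient.

In CP, Sesia et al. (2025) and Clarkson et al. (2024) give marginal coverage guarantees for general matrices, with corrections that depend on $k$ and on the class frequencies. Bortolotti et al. (2025) improve the marginal correction by bounding the expected supremum of essentially the same process. For general matrices, their finite-sample bounds involve the entries of $P^{-1}$ and factors depending on $k$. Our high-probability formulation follows Penso et al. (2025a), whose guarantee is for uniform noise. Their remark that the general corrections are ineffective is repeated in Penso (2026). We know of no earlier upper bound that is matched by a lower bound for every noise matrix.

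Nguyen et al. (2024) extend the DKW inequality to averages of monotone random functions. Splitting each row of $A$ into its positive and negative parts, their result readily gives an error of order $\|A\|/\sqrt n$. This bound has no explicit dependence on $k$, and it is enough for the "if" direction of Corollary 7. However, the sample size it requires is proportional to $\|A\|^2$, which can be of the order of the *square* of the true price $\rho$ (see Section 5). Closing this gap requires the cancellation between classes that Lemma 2 captures.

For clean labels, a variance-dependent DKW inequality in the spirit of (12) is due to Bartl and Mendelson (2023). Theorem 6 uses the classical two-point method. Its new ingredient is the pair of distributions, which is built from the maximizer in (1) so that the leading constant is exact.

Penso et al. (2025b) use uniform noise to make the calibration labels locally private, and observe that the correction then grows with $k$. The Hadamard example below adapts the mechanism of Acharya et al. (2019). The advantage of such mechanisms over uniform noise is well known in private frequency estimation.

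## 5 Examples

In this section we evaluate $\rho$ for several noise models. Our numerical values are computed from the formulas.

**Uniform noise.** Suppose that the label is replaced by a uniform label with probability $\epsilon$. Then $Af$ equals $f/(1-\epsilon)$ plus a constant vector. If $f(y)=1$ and $f$ has $s$ positive entries, then $f(\tilde y)$ has mean $1-2\epsilon+2\epsilon s/k$. Hence

$$
\rho=1+\max_{1\le s\le k}\frac{1-(1-2\epsilon+2\epsilon s/k)^2}{(1-\epsilon)^2}\ \le\ \begin{cases}\dfrac{1+3\epsilon}{1-\epsilon},&\epsilon\le\frac12,\\[2mm]1+\dfrac1{(1-\epsilon)^2},&\epsilon\ge\frac12,\end{cases} \tag{16}
$$

with equality in the limit $k\to\infty$. The corresponding factor in Penso et al. (2025a) is $(1+\epsilon)^2/(1-\epsilon)^2$, which is asymptotically four times larger as $\epsilon\to1$. For $\epsilon=0.2$ and many classes, $\rho\approx2$. In the worst case, two noisy labels are thus worth one clean label for estimating the whole coverage curve. At the single level $\beta=0.9$, (2) gives a ratio of about $3.8$.

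**Mostly correct labels.** If every diagonal entry of $P$ is at least $1-\epsilon>\frac12$, a Neumann series gives $\|A\|\le(1-2\epsilon)^{-1}$. Hence $\rho\le(1-2\epsilon)^{-2}$, with equality when labels are flipped within pairs of classes with probability $\epsilon$.

Consider the ImageNet setting of Penso et al. (2025a), with $n=25000$, $\alpha=0.1$ and $\delta=0.001$. Algorithm 1 has $\Delta_0<0.018$ for *every* matrix whose diagonal entries are at least $0.8$. The correction reported there for uniform noise with $\epsilon=0.2$ is $0.019$.

**A default label.** Suppose that the label is kept with probability $\tau$ and is otherwise replaced by class 1. Then $(Af)(j)=f(1)+(f(j)-f(1))/\tau$, which gives $\|A\|=2/\tau-1$ and $\rho=4/\tau-3$. Together with pair flipping, this shows that both bounds in $\|A\|\le\rho\le\|A\|^2$ are attained up to a factor of two.

**Well-conditioned but expensive noise.** Let the classes be the vertices of a complete 16-ary tree of height $m\ge1$. Leaves are reported correctly. Any other class is kept with probability $\frac13$, and is otherwise replaced by a uniformly chosen child. The correct label is thus at least eight times as likely as any other. The off-diagonal part of $P$ has spectral norm $\frac16$, so all singular values lie in $[\frac16,\frac76]$.

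Now let $g(j)=(-2)^{\mathrm{height}(j)}$. The vector $Pg$ equals 1 on the leaves and 0 elsewhere. Taking $f=Pg$ and $y$ to be the root gives $\rho\ge4^m/3\ge\sqrt k/4$. By Theorem 6, every calibration rule needs on the order of $\sqrt k$ labels or more, even though the condition number of $P$ is at most 7.

**Private labels.** Suppose that $P$ is $\eta$-locally private, meaning that $P(y,j)\le e^\eta P(y',j)$ for all $y,y',j$. For $\ell\ne1$,

$$
1=\sum_j\big(P(\ell,j)-P(1,j)\big)A(j,\ell)\le(e^\eta-1)\Big(\sum_jP(1,j)A(j,\ell)^2\Big)^{1/2}.
$$

Averaging over the sign vectors in (1) gives $\rho\ge(k-1)/(e^\eta-1)^2$. Uniform noise at this privacy level has $1-\epsilon\le(e^\eta-1)/k$. For even $k$, taking $s=k/2$ in (16) shows that its price is at least $k^2/(e^\eta-1)^2$.

To attain the smaller order, let $k$ be a power of two and let $W$ be a Hadamard matrix whose first row is all ones. Put $\tau=\tanh(\eta/2)$, $P(1,j)=1/k$, and $P(y,j)=(1+\tau W(y,j))/k$ for $y\ne1$. This matrix is $\eta$-locally private, and

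$$
(Af)(j)=f(1)+\frac1\tau\sum_{\ell\ne1}\big(f(\ell)-f(1)\big)W(\ell,j).
$$

Orthogonality gives $\rho\le(1+\tau)\big(1+4(k-1)/\tau^2\big)\le8k/\tau^2$. For $\eta\le1$, the best private noise matrix therefore has a price of order $k/\eta^2$, which saves a factor of order $k$ over uniform noise. Every row of $A$ has $\ell_1$ norm at least $(k-1)/\tau$, so an analysis based on $\|A\|$ would miss this saving entirely.

## 6 Conclusions

We determined the sample size required for CP calibration under any known invertible noise matrix. It is governed by the single quantity $\rho(P)$, and the number of classes has no additional effect. The plain inverse-matrix estimator attains the optimal leading constant, so regularization cannot improve that constant. Some noise matrices do force the sample size to grow with $k$, and this happens exactly when $\|P^{-1}\|$ is unbounded.

Our optimality statements are worst-case over scores and data distributions, and a particular classifier may need fewer labels. The best constant $K$ in Theorem 4 remains unknown. The key inequality (5) uses $P^{-1}P=I$ as well as $PP^{-1}=I$. It is open whether a comparable logarithm-free result holds when there are more noisy outcomes than classes, as with several annotators.

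## References

J. Acharya, Z. Sun and H. Zhang. Hadamard response: Estimating distributions privately, efficiently, and with little communication. *AISTATS*, 2019.

D. Bartl and S. Mendelson. On a variance dependent Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2308.04757, 2023.

S. Bates, A. Angelopoulos, L. Lei, J. Malik and M. Jordan. Distribution-free, risk-controlling prediction sets. *Journal of the ACM*, 68(6), 2021.

T. Bortolotti, Y. X. R. Wang, X. Tong, A. Menafoglio, S. Vantini and M. Sesia. Noise-adaptive conformal classification with marginal coverage. MOX Report 19/2025, 2025.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334:495–500, 2002.

J. Clarkson, W. Xu, M. Cucuringu, Y. Swan and G. Reinert. Split conformal prediction under data contamination. arXiv:2407.07700, 2024.

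B.-S. Einbinder, S. Feldman, S. Bates, A. Angelopoulos, A. Gendler and Y. Romano. Label noise robustness of conformal prediction. arXiv:2209.14295, 2022.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

D. Nguyen, R. Pathak, A. Angelopoulos, S. Bates and M. Jordan. Data-adaptive tradeoffs among multiple risks in distribution-free prediction. arXiv:2403.19605, 2024.

C. Penso. Confidence calibration of deep learning systems. arXiv:2608.12100, 2026.

C. Penso, J. Goldberger and E. Fetaya. Conformal prediction of classifiers with many classes based on noisy labels. *PMLR*, 266:82–95, 2025a.

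C. Penso, B. Mahpud, J. Goldberger and O. Sheffet. Privacy-preserving conformal prediction under local differential privacy. arXiv:2505.15721, 2025b.

G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 49:237–323, 2012.

M. Sesia, Y. X. R. Wang and X. Tong. Adaptive conformal classification with noisy labels. *Journal of the Royal Statistical Society, Series B*, 87:796–815, 2025.

B. van Rooyen and R. Williamson. A theory of learning with corrupted labels. *Journal of Machine Learning Research*, 18, 2018.

V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
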